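# Which Directed Signed Networks Can Be Identified by Local Self-Excitation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive topology identifier of Razaq et al. in the form in which it is implemented: agent $i$ injects $\tanh(\kappa\tilde x_i)p_i(t)$, and so falls silent when its own tracking error $\tilde x_i$ vanishes. We call a weight identified if its final estimation error tends to zero as $\kappa\to\infty$, uniformly on bounded sets of initial conditions up to null sets. For every directed signed network, we determine exactly which weights can be identified with a bounded signal $p$. All of them can if and only if no eigenvector of the repelling Laplacian has two zero entries, and the best worst-case error is then of order $1/\kappa$. A fixed periodic signal identifies no weight of any network. Under the eigenvector condition, redrawing $p$ and the pole of the auxiliary filter at random gives error $O(1/\kappa)$ almost surely, from every initial condition with nonzero tracking error. Additional feedback along a ring with generic known weights removes the condition.

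## I. INTRODUCTION

Learning who influences whom in a network requires the agents to disagree, whereas synchronizing the network removes their disagreement. A controller that pursues both goals must excite the network and then stop. A simple rule is to let each agent excite only while it sees an error of its own. We ask which networks can be learned under this rule.

Adaptive identifiers make the network track an auxiliary system [3]. In [4], excitation is tied to the errors through $\delta$-persistency of excitation [5]. This approach was extended to undirected signed networks in [2] and to directed signed networks in [1]. Error-dependent excitation also appears in model reference control [6]. Additive excitation of decaying amplitude is studied in [7].

Both [1] and [2] implement the excitation as $\tanh(\kappa\tilde x_i)$ times a periodic sum of sinusoids, and both state that tuning $\kappa$ makes the residual error as small as desired. Their practical stability results, however, assume an excitation property of the regressor and do not derive it for this law. Under the law itself, every estimate belongs to an equilibrium, so some initial conditions must be excluded. What matters is whether the excluded set is negligible. To our knowledge this question has not been studied. Its answer depends on both the network and the signal.

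We prove three results.

1. We characterize the weights that some bounded signal identifies, in the sense of Definition 2 below. The whole network can be identified exactly when it is observable from every pair of nodes, and the optimal residual is then of order $1/\kappa$ (Theorem 1).
2. For every network and every fixed periodic signal, stable wrong estimates of a fixed size exist for all large $\kappa$ (Theorem 2).
3. For networks observable from every pair, a random signal with a fixed hold time and a random filter pole attains the order $1/\kappa$ almost surely. It does so from every initial condition whose tracking error is not identically zero (Theorem 3). With additional ring feedback, this extends to every network (Corollary 1).

Several ideas in the proofs are classical. Limits of adaptive loops were studied through their manifolds of equilibria in [8], [9], and ever slower switching is familiar from universal stabilization [10]. Hill's equation has stability intervals [11] that random coefficients tend to destroy [13]. Our martingale argument is of the kind used for random matrix products in [12].

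## II. PRELIMINARIES

*Notation:* We write $|\cdot|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\mathbb B(\Delta)$ for the open ball of radius $\Delta$ about the origin. For a polynomial $m$, $\|m\|$ is the largest modulus of a coefficient. UES means uniformly exponentially stable. The letter $C$ denotes positive constants that may change from line to line.

### A. Signed graphs and observability

Consider $N\ge2$ nodes, and let $a_{ij}\in\mathbb R$ be the weight of the edge from $j$ to $i$. The repelling Laplacian $L$ has entries $\ell_{ij}=-a_{ij}$ for $i\ne j$ and $\ell_{ii}=\sum_{j\ne i}a_{ij}$. This defines a linear bijection from weights onto
$$\mathcal Z:=\{W\in\mathbb R^{N\times N}:W\mathbf 1=0\}.$$
We write $L_c:=cI+L$. For $j\neq l$, the subspace unobservable from nodes $j$ and $l$ is
$$\mathcal U_{jl}:=\{v\in\mathbb R^N: e_j^\top L^nv=e_l^\top L^nv=0\ \text{ for all } n\ge0\}.$$
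Equivalently, entries $j$ and $l$ of $(sI+L)^{-1}v$ vanish identically.

**Definition 1.** $L$ is *pair-observable* if $\mathcal U_{jl}=\{0\}$ for all $j\ne l$. By the Hautus test, this means that no real or complex eigenvector of $L$ has two zero entries.

### B. Semialgebraic functions

We use three facts from [14, Ch. 2].

- **(S1)** Maxima and minima of semialgebraic functions over semialgebraic families of sets, when attained, are semialgebraic.
- **(S2)** A continuous semialgebraic function on a closed semialgebraic set is bounded by a polynomial.
- **(S3)** In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

## III. MODEL AND PROBLEM FORMULATION

The network is $\dot x=-Lx+u$ with $L$ unknown. As in [1], stack the $N(N-1)$ weights in a vector $w$ and write $Lx=\Psi(x)w$, where $\Psi(x)$ is block diagonal with $i$th block the row $(x_i-x_j)_{j\ne i}$. Let $\hat w$ be the estimate, $\hat L$ its Laplacian, and $\hat x$ the auxiliary state. Put $\tilde x=x-\hat x$, $\tilde w=w-\hat w$ and $\tilde L=L-\hat L$. The input $u=-c_1\tilde x+\dot{\hat x}+\hat L\hat x$ and the update laws of [1] give
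$$
\begin{aligned}
\dot{\tilde x}&=-(c_1I+L)\tilde x-\tilde L\hat x, &\qquad \dot{\tilde w}&=\Psi(\hat x)^\top\tilde x,\\
\dot{\hat x}&=-b(t)\hat x+P(t)\tanh(\kappa\tilde x), & \dot c_1&=\gamma_c|\tilde x|^2 .
\end{aligned}\tag{1}
$$
Here $\kappa,\gamma_c>0$, $P=\operatorname{diag}(p)$, and $\tanh$ acts entrywise. A *probing signal* is a bounded, piecewise continuous pair $(b,p)$ with $b\ge1$. The protocol of [1] has $b\equiv1$.

We identify $\tilde w$ with $\tilde L$ and write $q=(\tilde x,\hat x,\tilde L,c_1)$. We also write $\tanh(\kappa\tilde x)=\kappa\Theta\tilde x$, where $\Theta$ is diagonal and tends to $I$ as $\tilde x\to0$.

**Lemma 1.** Every solution of (1) converges to an equilibrium $(0,0,\tilde L_\infty,c_\infty)$. If $q(0)\in\mathbb B(\Delta)$, then $|q(t)|\le\bar\Delta$ for all $t\geq 0$, where $\bar\Delta$ depends only on $L$, $\gamma_c$, $\Delta$ and $\sup|p|$.

*Proof.* Following [1], let $2V=|\tilde x|^2+|\tilde w|^2+(c_1-|L|-1)^2/\gamma_c$. Then $\dot V\le-|\tilde x|^2$. Also $|\hat x|\le\max\{|\hat x(0)|,\sup|p|\}$, which gives the bound. Since $\tilde x\in\mathcal L_2$ and $|\Theta|\le1$, we have $\hat x\in\mathcal L_2$. Hence $\dot{\tilde w}$ and $\dot c_1$ are integrable, and Barbalat's lemma gives $\tilde x,\hat x\to0$. ∎

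The network therefore always synchronizes, and only $\tilde L_\infty$ is in question.

**Definition 2.** For a probing signal, let
$$r_{kj}(\kappa,\Delta):=\operatorname*{ess\,sup}_{q(0)\in\mathbb B(\Delta)}\big|[\tilde L_\infty]_{kj}\big|,\qquad r(\kappa,\Delta):=\operatorname*{ess\,sup}_{q(0)\in\mathbb B(\Delta)}|\tilde L_\infty|,$$
with respect to Lebesgue measure. The signal *identifies* $a_{kj}$ if $r_{kj}(\kappa,\Delta)\to0$ as $\kappa\to\infty$ for every $\Delta$.

## IV. MAIN RESULTS

We first describe the estimation errors that no signal can remove and show that one signal removes all the others. We then treat periodic and random signals.

### A. The identifiable weights

Fix any $c_\circ>0$ such that $-L_{c_\circ}$ is Hurwitz. Call $W\in\mathcal Z$ a *trap* if the equilibrium $(0,0,W,c_\circ)$ of (1) is Lyapunov stable. If this equilibrium is stable and lies in $\mathbb B(\Delta)$, then open sets of initial conditions end arbitrarily near it, so
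$$r_{kj}(\kappa,\Delta)\ge|W_{kj}|,\qquad r(\kappa,\Delta)\ge|W|.\tag{2}$$

**Lemma 2.** $W$ is a trap if the following system is UES:
$$\dot\xi=-L_{c_\circ}\xi-Wz,\qquad \dot z=-b(t)z+\kappa P(t)\xi.\tag{3}$$

*Proof.* The pair $(\tilde x,\hat x)$ solves (3) with $c_\circ,W,P$ replaced by $c_1,\tilde L,P\Theta$. While $q$ stays in a sufficiently small ball about the equilibrium, Gronwall's inequality gives $|(\tilde x,\hat x)(t)|\le Ce^{-t/C}|(\tilde x,\hat x)(0)|$. During this time $\tilde w$ and $c_1$ move by at most $C|(\tilde x,\hat x)(0)|^2$. A solution starting close enough to the center therefore never leaves the ball. ∎

Let $\mathcal K$ be the cone of all $W\in\mathcal Z$ for which
$$M(s):=(sI+L)^{-1}W$$
is strictly lower triangular after some relabeling of the nodes. For $S\subseteq\{1,\dots,N\}$, let $m_S(s,W)$ be the determinant of $sI+L$ with the columns in $S$ replaced by those of $W$. Define
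$$g(W):=\max_{S\ne\emptyset}\|m_S(\cdot,W)\|^{1/|S|}.$$
This function is continuous and positively homogeneous of degree one. Expansion by columns gives
$$
\begin{aligned}
\chi(s)&:=\det\big((s+b)(sI+L_c)+WP\big)\\
&=\sum_S(s+b)^{N-|S|}\,m_S(s+c,W)\prod_{j\in S}p_j .
\end{aligned}\tag{4}
$$

**Lemma 3.**

(a) The zero set of $g$ in $\mathcal Z$ is $\mathcal K$.

(b) $W_{kj}=0$ for all $W\in\mathcal K$ if and only if
$$v_k=0\quad\text{for all } l\ne j \text{ and all } v\in\mathcal U_{jl}.\tag{5}$$

(c) $\mathcal K=\{0\}$ if and only if $L$ is pair-observable. In that case $g(W)\ge g_0|W|$ on $\mathcal Z$ for some $g_0>0$.

*Proof.* (a) We have $m_S=\det(sI+L)\det M_{SS}$, so $g$ vanishes on $\mathcal K$. If $W\notin\mathcal K$, the digraph of nonzero entries of $M$ has a cycle, possibly a loop. Let $S$ be the node set of a shortest cycle. That cycle has no chord, so $\det M_{SS}$ is, up to sign, the product of the entries along it. Hence $m_S\not\equiv0$.

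(b), (c) If $v\in\mathcal U_{jl}$, then $W=v(e_j-e_l)^\top$ lies in $\mathcal K$. Indeed, rows $j,l$ of $M$ vanish and only columns $j,l$ can be nonzero, so it suffices to list $j$ and $l$ first.

Conversely, let $W\in\mathcal K$ and relabel the nodes accordingly. Row 1 of $M$ vanishes. Row 2 has at most one nonzero entry and sums to zero, so it vanishes too. Since $M_{jj}=0$, every column $We_j$ lies in $\mathcal U_{jl}$ for some $l\in\{1,2\}\setminus\{j\}$.

These two observations prove both equivalences. The lower bound on $g$ follows by homogeneity and compactness. ∎

Condition (5) says that, in the uncontrolled network, the trajectories of agent $j$ and of any one other agent determine that of agent $k$.

We now define a signal that does not depend on $L$. Let $p^{(n)}$ run cyclically through $\{-1,1\}^N$. The *slow signal* has $b\equiv1$ and
$$p(t)=p^{(n)}\quad\text{for } t\in[n!+1,(n+1)!],\quad n\ge2,$$
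with smooth interpolation within $[-1,1]^N$ elsewhere.

**Theorem 1.** Let $L$ be any repelling Laplacian.

(i) Every $W\in\mathcal K$ is a trap, for every probing signal and every $\kappa$.

(ii) For the slow signal and every $\Delta$, there is $C$ such that $g(\tilde L_\infty)\le C/\kappa$ for every $\kappa>0$ and almost every $q(0)\in\mathbb B(\Delta)$.

(iii) Some probing signal identifies $a_{kj}$ if and only if (5) holds. Some probing signal identifies all weights if and only if $L$ is pair-observable.

(iv) If $L$ is pair-observable, the slow signal gives $r(\kappa,\Delta)=O(1/\kappa)$. Every probing signal has $\liminf_{\kappa\to\infty}\kappa\, r(\kappa,\Delta)>0$ for $\Delta>c_\circ$.

*Proof.* (i) After relabeling, $e^{-L_{c_\circ}t}W$ is strictly lower triangular for all $t$. Solutions of (3) therefore satisfy
$$\xi_i(t)=\big[e^{-L_{c_\circ}(t-t_0)}\xi(t_0)\big]_i-\sum_{j<i}\int_{t_0}^t\big[e^{-L_{c_\circ}(t-\tau)}W\big]_{ij}z_j(\tau)\,d\tau .$$
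Each $z_i$ is the output of a stable filter driven by $\kappa p_i\xi_i$. By induction, $\xi_1,z_1,\xi_2,z_2,\dots$ decay exponentially, uniformly in $t_0$. Lemma 2 applies.

(ii) For a constant $p\in\{-1,1\}^N$ and $b=1$, let $f_p$ be the vector field of (1). Its Jacobian $J$ at $(0,0,W,c)$ has characteristic polynomial equal to a power of $s$ times (4), with $W$ replaced by $\kappa W$. Call the equilibrium *expelling* if $J$ has a real eigenvalue $s_*>0$ for some such $p$. We show that only a null set of solutions converges to expelling equilibria.

Fix one, with its $p$ and a unit eigenvector $e$ for $s_*$. Choose $\sigma\in(0,s_*)$ so that no two eigenvalues of $J-\sigma I$, equal or not, sum to zero. Let $H=H^\top$ solve
$$(J-\sigma I)^\top H+H(J-\sigma I)=I.$$
Then $2(s_*-\sigma)e^\top He=1$, so $e^\top He>0$. On a small open ball $\mathcal N$ about the equilibrium, the left side remains positive definite when $J$ is replaced by $Df_p$. As $\mathcal N$ is convex, the difference $d$ of two $f_p$-orbits in $\mathcal N$ satisfies
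$$\tfrac{\mathrm d}{\mathrm dt}\,d^\top Hd\ge2\sigma\, d^\top Hd .$$
If $d(0)$ is parallel to $e$ and both orbits stay in $\mathcal N$ for time $T$, it follows that $|d(0)|\le Ce^{-\sigma T}$. By Fubini's theorem, the points whose $f_p$-orbits stay in $\mathcal N$ for time $T$ have volume at most $Ce^{-\sigma T}$.

Let $B$ be the set of $q(0)\in\mathbb B(\Delta)$ whose solutions under the slow signal stay in $\mathcal N$ after a given integer time. The divergence of (1) is $-\operatorname{tr}L-Nc_1-N$, which is bounded by Lemma 1. Thus the image of $B$ at time $t$ has volume at least $e^{-Ct}\operatorname{vol}B$. For all large $n$ with $p^{(n)}=p$,
$$\operatorname{vol}B\le C\exp\big(C(n!+1)-\sigma(n\cdot n!-1)\big).$$
Hence $\operatorname{vol}B=0$. Countably many balls $\mathcal N$ cover all expelling equilibria, which proves the claim.

At a limit that is not expelling, the monic polynomial (4) is positive for all $s>0$ and all sign vectors $p$. Multiplying it by $\prod_{j\in S}p_j$ and averaging over $p$ gives
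$$\kappa^{|S|}\,|m_S(s+c_\infty,\tilde L_\infty)|\le(s+1)^{|S|}\det(sI+L_{c_\infty}),\qquad s>0.$$
Take $s\in[1,2]$ and use $|c_\infty|\le\bar\Delta$. Equivalence of norms on polynomials of degree at most $N$ gives $g(\tilde L_\infty)\le C/\kappa$, with $C$ independent of $\kappa$.

(iii) Necessity follows from (i), (2) and Lemma 3. For sufficiency, $\tilde L_\infty$ lies in a compact set independent of $\kappa$. Thus (ii) and Lemma 3(a) show that the essential supremum of $\operatorname{dist}(\tilde L_\infty,\mathcal K)$ tends to zero. Now apply Lemma 3(b) and (c).

(iv) The upper bound follows from (ii) and Lemma 3(c). For the lower bound, in the variables $(\xi,z/\kappa)$, system (3) depends on $\kappa$ and $W$ only through $\kappa W$. It is UES for $W=0$, and hence for $|\kappa W|\le\epsilon$ with some $\epsilon>0$. Lemma 2 and (2) give $r(\kappa,\Delta)\ge\epsilon/\kappa$ for large $\kappa$. ∎

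For generic weights, the criterion can be read from the graph.

**Proposition 1.** Fix a digraph. If every node has directed paths to all other nodes except at most one, then $L$ is pair-observable for almost all edge weights. Otherwise it is pair-observable for no edge weights.

*Proof.* If $k$ reaches neither $j$ nor $l$, then $e_k\in\mathcal U_{jl}$. This proves the second claim. The first is trivial for $N=2$, so let $N\ge3$.

The graph has a rooted spanning tree. Otherwise it has two source components. Each must be a single node, and a third node then reaches neither of them. Consequently $\ker L=\operatorname{span}\mathbf 1$ for positive weights, and hence for almost all weights.

Now suppose $Lv=\lambda v$, where $\lambda\ne0$ and $v$ has support $S$ with $1\le|S|\le N-2$. Some edge leads from $S$ to a node $i\notin S$. For fixed $(\lambda,v)$, the rows in $S\cup\{i\}$ are $|S|+1$ affine equations in disjoint sets of weights, and none holds identically. After $v$ is normalized, $(\lambda,v)$ has $|S|$ complex parameters. The weights admitting such a pair therefore lie in a proper algebraic subset. ∎

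### B. Periodic signals

Periodic signals fail even on pair-observable networks. The responsible errors have the form $\mathbf 1v^\top$, in which all agents misjudge the influence of agent $j$ by the same amount. The proof uses the defining property $L\mathbf 1=0$ of the repelling Laplacian.

**Theorem 2.** Let $L$ be arbitrary and let $(b,p)$ be a periodic probing signal. Fix $v\perp\mathbf 1$ and $0<\alpha_1<\alpha_2$. For every sufficiently large $\kappa$, there is a trap $\alpha\mathbf 1v^\top$ with $\alpha_1<|\alpha|<\alpha_2$. Consequently,
$$\liminf_{\kappa\to\infty}r_{kj}(\kappa,\Delta)>0\qquad\text{for all } k\ne j \text{ and all } \Delta>c_\circ .$$

*Proof.* Let $T$ be the period and take $W=\alpha\mathbf 1v^\top$ in (3). Write $\xi=\zeta\mathbf 1+\xi'$ with $\xi'\perp\mathbf 1$, and put $y=\alpha v^\top z$. Since $L_{c_\circ}\mathbf 1=c_\circ\mathbf 1$, the component $\xi'$ obeys an autonomous Hurwitz system. Up to terms linear in $\xi'$,
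$$\dot\zeta=-c_\circ\zeta-y,\qquad \dot y=-b(t)y+\lambda\beta(t)\zeta,\tag{6}$$
where $\lambda=\kappa\alpha$ and $\beta=v^\top p$. Finally, $z$ is the output of a stable filter driven by $\xi$. So (3) is UES whenever (6) is.

If $\beta=0$ almost everywhere, (6) is UES for every $\lambda$. Otherwise, replacing $v$ by $-v$ if necessary, we may assume
$$I_\beta:=\int_0^T\sqrt{\max\{\beta,0\}}\,dt>0.$$
With $Z=e^{c_\circ t}\zeta$ and $\psi=\exp\int_0^t(b-c_\circ)$, system (6) becomes $(\psi Z')'+\lambda\psi\beta Z=0$. Sturm comparison with constant coefficients on the cells of a fine partition shows that every nonzero solution has $\sqrt\lambda\,(I_\beta/\pi+o(1))$ zeros in $[0,T]$ as $\lambda\to+\infty$, uniformly over solutions (see also [15]).

The polar angle $\vartheta$ of $(\zeta,y)$ satisfies $\dot\vartheta=1$ at each zero of $\zeta$. Its increment over a period therefore differs by $O(1)$ from $\pi$ times the number of zeros. Hence the rotation number $\rho(\lambda):=\lim_n\vartheta(nT)/n$, which is continuous in $\lambda$, satisfies $\rho(\lambda)/\sqrt\lambda\to I_\beta$.

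For large $\kappa$ this gives $\rho(\kappa\alpha_1)<\rho(\kappa\alpha_2)$. Choose $\alpha\in(\alpha_1,\alpha_2)$ with $\rho(\kappa\alpha)\notin\pi\mathbb Z$. The monodromy matrix of (6) then has no real eigenvector. Its eigenvalues are complex conjugates with product $\exp(-\int_0^T(c_\circ+b))<1$. Thus (6) is UES, and Lemma 2 applies.

For the last claim, take $v=e_j-e_k$, take $\alpha_2$ small enough that the equilibrium lies in $\mathbb B(\Delta)$, and use (2). ∎

### C. Random signals

The slow signal has unbounded hold times and leaves an unspecified null set of exceptions. Randomization removes both drawbacks. Fix any $h>0$, $\bar b>1$ and $\bar p>0$, and let
$$\Omega:=[1,\bar b]\times[-\bar p,\bar p]^N .$$
The *random signal* equals $\omega_n$ on $[nh,(n+1)h)$, where $\omega_0,\omega_1,\dots$ are independent and uniform on $\Omega$.

The analysis rests on the matrix
$$G(b,p):=\begin{bmatrix}-L_c&-I\\ WP&-bI\end{bmatrix},\tag{7}$$
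whose characteristic polynomial is (4). We will show that, for large $|W|$, one hold expands every vector in logarithmic mean.

In the next two lemmas $L$ is pair-observable, $W\in\mathcal Z$, $K:=|W|$, $|c|\le\bar c$, and $a:=\max\{\bar c+|L|,\bar b\}$. Constants depend only on $L,\bar c,\Omega$ and $h$. The *modes* of a vector $\eta\ne0$ are the roots of its minimal polynomial under $G$. A *$\delta$-box* is a translate of $\delta\Omega$ contained in $\Omega$.

**Lemma 4.** There are $K_0\ge2$ and $\delta>0$ such that, for every $\eta\in\mathbb R^{2N}\setminus\{0\}$:

(a) For each $(b,p)\in\Omega$ and all but finitely many $\tau\in\mathbb R$, $\eta$ has a mode with real part at least $-a$ under $G(b,\tau p)$.

(b) If $K\ge K_0$, there is a $\delta$-box on which $\eta$ has a real mode greater than $K^{1/(4N)}$.

*Proof.* Regard $G$ as an affine function of a parameter, which is $\tau$ in (a) and $(b,p)$ in (b). Let $\mu$ be the minimal polynomial of $\eta$ over the field of rational functions of this parameter, and let $d\geq1$ be its degree. By Gauss's lemma, $\chi=\mu\nu$, where $\mu$ and $\nu$ are monic in $s$ and polynomial in the parameter. The Gram determinant $D$ of $\eta,G\eta,\dots,G^{d-1}\eta$ is a nonzero polynomial of degree at most $4N^2$. Wherever $D\ne0$, the modes of $\eta$ are exactly the roots of $\mu$.

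(a) The determinant in (4) shows that the roots of $\chi$ have modulus at most $a+\sqrt{|\tau||WP|}$. The sum of the roots of $\mu$ is thus a polynomial in $\tau$ of growth $O(\sqrt{|\tau|})$, so it is constant. Its value at $\tau=0$ is at least $-da$. Hence $\mu$ always has a root with real part at least $-a$.

(b) *Step 1: $\nu$ does not depend on $p$.* Write $\eta=(x_0,y_0)$ and $Q=(s+b)(sI+L_c)+WP$. The first block of $(sI-G)^{-1}\eta$ is
$$X=Q^{-1}\big((s+b)x_0-y_0\big).$$
The vector $\mu X$ is polynomial in $(s,b,p)$, because $sI-G$ divides $\mu(s)I-\mu(G)$ and $\mu(G)\eta=0$.

At most one entry of $X$ vanishes identically. Indeed, at $p=0$,
$$X=(sI+L_c)^{-1}\Big(x_0-\frac{y_0}{s+b}\Big).$$
Since $b$ is a free variable, $X_j\equiv X_l\equiv0$ would give $x_0,y_0\in\mathcal U_{jl}=\{0\}$.

Suppose that $\nu$ depends on $p_j$. This variable occurs only in column $j$ of $Q$, so by Cramer's rule $\chi X_j=\nu\cdot(\mu X_j)$ does not depend on it. This forces $X_j\equiv0$. For $l\ne j$ we then have $X_l\not\equiv0$ and
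$$0=\partial X_j/\partial p_l=-[Q^{-1}W]_{jl}X_l ,$$
so $[Q^{-1}W]_{jl}=0$. Since $W\mathbf 1=0$, also $[Q^{-1}W]_{jj}=0$. Therefore $\partial\chi/\partial p_j=\chi\,[Q^{-1}W]_{jj}=0$, which contradicts $\nu\mid\chi$.

It follows that $\nu$ divides $\chi|_{p=0}$. On $\Omega$, every root of $\chi$ of modulus greater than $a$ is thus a root of $\mu$.

*Step 2: a large real root.* Let $\sigma=K^{1/(4N)}$, with $K$ so large that $\sigma>a$ and $g_0K\ge1$. By Lemma 3(c), $\|m_S(\cdot,W)\|\ge g_0K$ for some $S\ne\emptyset$. Equivalence of norms, applied to $t\mapsto m_S(\sigma t+c,W)$ on $[1,2]$, gives $s\in[\sigma,2\sigma]$ with $|m_S(s+c,W)|\ge K/C$.

For this $s$, let $f(b,p):=\chi(s)$ and $A:=\max_\Omega|f|$. The polynomial $f$ has degree at most $N$. By (4) and equivalence of norms,
$$A\ge K/C,\qquad \mathbb E|f|\ge A/C,\qquad \max_\Omega|\nabla f|\le CA,$$
where $\mathbb E$ is the mean over $\Omega$. Only $S=\emptyset$ contributes to $\mathbb Ef$, so $|\mathbb Ef|\le(2\sigma+a)^{2N}\le C\sqrt K$. For large $K$, therefore,
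$$\min_\Omega f\le-\tfrac12(\mathbb E|f|-\mathbb Ef)\le-A/C.$$
The gradient bound gives a $\delta_0$-box on which $f<0$, with $\delta_0$ a constant. The same gradient argument, applied near a maximum of $|D|$ on that box, gives a $\delta$-box on which also $D\ne0$. There $\chi$ has a real root greater than $s\geq\sigma$. By Step 1, this root is a mode of $\eta$. ∎

**Lemma 5.** There is $R$ such that $\mathbb E\log|e^{hG}\eta|\ge1$ whenever $K\ge R$ and $|\eta|=1$.

*Proof.* For real $\sigma$, define
$$F(G,\eta,\sigma):=\min\Big|\prod_{i=1}^{2N}(G-z_iI)\,\eta\Big|,$$
where the minimum is over $z_i\in\mathbb C$ with $\operatorname{Re}z_i\le\sigma$ and $|z_i-\sigma|\le|G|+|\sigma|$. This function is continuous and semialgebraic. It is positive if $\eta$ has a mode with real part greater than $\sigma$.

Take as the $z_i$ the eigenvalues of $G$ with real part at most $\sigma$, with multiplicity, completed by copies of $\sigma$. The resulting product $\Pi$ commutes with $G$ and maps into the spectral subspace $Y$ of the remaining eigenvalues. Hence $\Pi\eta=(e^{-hG}|_Y)\,\Pi\, e^{hG}\eta$. Newton interpolation at these eigenvalues gives
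$$\big|e^{-hG}|_Y\big|\le e^{-h\sigma}\sum_{i<2N}\frac{(2h|G|)^i}{i!}.$$
So, for $K\ge2$ and $|\sigma|\le K+a+1$,
$$\log|e^{hG}\eta|\ge h\sigma+\log F(G,\eta,\sigma)-C\log K.\tag{8}$$
Let $\theta=(c,W,\eta)$ range over the closed semialgebraic set given by $|c|\le\bar c$, $W\in\mathcal Z$, $K\ge K_0$ and $|\eta|=1$. We bound the positive and negative parts of the logarithm separately.

*Positive part.* Let $F_1(\theta)$ be the maximum over $\delta$-boxes of the minimum of $F(G,\eta,K^{1/(4N)})$ on the box. It is continuous, semialgebraic by (S1), and positive by Lemma 4(b). Applying (S2) to $1/F_1$ gives $F_1\ge K^{-C}$. By (8),
$$\mathbb E\log^+|e^{hG}\eta|\ge\delta^{N+1}\big(hK^{1/(4N)}-C\log K\big).\tag{9}$$

*Negative part.* For $\varrho\ge1$, let
$$F_0(\theta,\varrho):=\min_{(b,p)\in\Omega}\ \min_{\mathcal I}\ \max_{\tau\in\mathcal I}F\big(G(b,\tau p),\eta,-a-1\big),$$
where $\mathcal I$ ranges over closed subintervals of $[0,1]$ of length $1/\varrho$. This function is continuous, semialgebraic, and positive by Lemma 4(a). By (S2), $F_0\ge(K\varrho)^{-C_1}$ for some $C_1$.

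For fixed $(b,p)$, consider the set of $\tau\in[0,1]$ at which $F(G(b,\tau p),\eta,-a-1)<(K\varrho)^{-C_1}$. It contains no closed interval of length $1/\varrho$, so by (S3) it has measure at most $C/\varrho$.

A uniform point of $\Omega$ can be written as $(b,\tau p')$ with $\max_i|p_i'|=\bar p$, where $\tau$ is independent of $(b,p')$ and has density $N\tau^{N-1}\le N$. Therefore
$$\Pr\big\{F(G,\eta,-a-1)<(K\varrho)^{-C_1}\big\}\le C/\varrho\qquad\text{for all }\varrho\ge1 .$$
Integrating this tail and using (8) gives $\mathbb E\log^-|e^{hG}\eta|\le C\log K$. Together with (9), this proves the lemma. ∎

**Theorem 3.** Let $L$ be pair-observable and let (1) be driven by the random signal. For every $\Delta$ there is $R$ with the following property. For every $\kappa>0$ and every $q(0)\in\mathbb B(\Delta)$ such that $\big(\tilde x(0),\tilde L(0)\hat x(0)\big)\ne0$,
$$|\tilde L_\infty|\le R/\kappa\quad\text{almost surely.}$$
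For the remaining initial conditions, $\tilde x\equiv0$ and the estimate never changes, whatever the signal.

*Proof.* Put $\eta=(\tilde x,\tilde L\hat x)$. Since $\tilde L\hat x=\Psi(\hat x)\tilde w$, system (1) gives the exact equation
$$\dot\eta=\begin{bmatrix}-(c_1I+L)&-I\\ \kappa\tilde LP\Theta+\Psi(\hat x)\Psi(\hat x)^\top&-bI\end{bmatrix}\eta .\tag{10}$$
Thus $\eta$ vanishes either always or never, which proves the last claim.

Assume $\eta(0)\ne0$ and take $R$ from Lemma 5 with $\bar c=\bar\Delta$. Let $\eta_n=\eta(nh)$. Let $G_n$ be (7) with $c=c_1(nh)$, $W=\kappa\tilde L(nh)$ and $(b,p)=\omega_n$. For fixed $\kappa$, the matrices $G_n$ are bounded by a deterministic constant. So are the variables
$$Y_n:=\log\big(|e^{hG_n}\eta_n|/|\eta_n|\big).$$
By Lemma 1, on every sample path the matrix in (10) differs from $G_n$ by $o(1)$, uniformly on $[nh,(n+1)h)$. Hence
$$\log|\eta_{n+1}|-\log|\eta_n|=Y_n+o(1).\tag{11}$$

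Let $\mathcal F_n$ be generated by $\omega_0,\dots,\omega_{n-1}$. The strong law for bounded martingale differences gives
$$\frac1n\sum_{i<n}\big(Y_i-\mathbb E[Y_i\mid\mathcal F_i]\big)\to0\quad\text{almost surely.}$$
The state $q(nh)$ is $\mathcal F_n$-measurable and $\omega_n$ is independent of $\mathcal F_n$. On the event $\kappa|\tilde L_\infty|>R$, Lemma 5 therefore gives $\mathbb E[Y_n\mid\mathcal F_n]\ge1$ for all large $n$. By (11), $\liminf_n n^{-1}\log|\eta_n|\ge1$ almost surely on this event. But $\eta_n\to0$ by Lemma 1, so the event has probability zero. ∎

Only the error dynamics need to be pair-observable, and feedback can arrange this.

**Corollary 1.** Let $L$ be arbitrary. Add $-L^{\mathrm r}\tilde x$ to the input $u$, where $L^{\mathrm r}$ is the Laplacian of a directed ring through all agents, with weights chosen by the designer. For almost all ring weights, the conclusion of Theorem 3 holds under the random signal.

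*Proof.* The closed loop is (1) with $c_1I+L$ replaced by $c_1I+L+L^{\mathrm r}$ and with $\tilde L$ unchanged. Pair-observability is invariant under nonzero scaling. It is also equivalent to the nonvanishing of one polynomial, namely the product of the Gram determinants of the observability matrices of all pairs.

By Proposition 1, some ring Laplacian $L^{\mathrm r}$ is pair-observable. For large $t$, so is $L^{\mathrm r}+L/t$, and hence so is $L+tL^{\mathrm r}$. The polynomial evaluated at $L+L^{\mathrm r}$ is therefore not identically zero in the ring weights. ∎

## V. EXAMPLES

**Example 1.** Let agent 3 cooperate with leader 1 and oppose leader 2, with $a_{31}=1$, $a_{32}=-1$ and no other edges. Then $L=e_3(e_2-e_1)^\top$ and $e_3\in\mathcal U_{12}$, so $L\in\mathcal K$. Take $\hat w(0)=0$, $\hat x(0)=0$ and any $c_1(0)>0$. By Theorem 1(i), for every signal and every $\kappa$, an open set of initial states $x(0)$ leads to an estimate close to the empty graph. With the random signal and a generic ring, every $x(0)\ne0$ almost surely leads to an error $O(1/\kappa)$.

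**Example 2.** For $N=3$, an eigenvector with two zero entries is a multiple of a coordinate vector. So $L$ is pair-observable exactly when every agent influences some other agent. This holds in [1, Example 1], and the slow signal therefore identifies that network.

**Example 3.** The ten-agent graph simulated in [1] is strongly connected, so it is pair-observable for almost all weights. The signal used there is $2\pi$-periodic. By Theorem 2, increasing $\kappa$ does not drive its worst-case residual to zero. This is consistent with the successful run reported in [1]: the open sets captured by traps may be small, and may shrink as $\kappa$ grows.

## VI. CONCLUSIONS

Under the local excitation law of [1], some bounded signal identifies the whole network, in the sense of Definition 2, exactly when the network is observable from every pair of nodes. The optimal residual is then of order $1/\kappa$, and no fixed periodic signal makes it tend to zero. Random probing with a random filter pole attains this order almost surely on pair-observable networks, and on all networks once generic ring feedback is added.

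The constant $R$ in Theorem 3 is not explicit. That theorem also uses a common random pole, although its range may be arbitrarily small. With $b\equiv1$, Lemma 5 fails for $N\ge3$: if $We_j=0$, then $(e_j,(I-L_c)e_j)$ is an eigenvector of (7) with eigenvalue $-1$ for every $p$. We do not know whether Theorem 3 itself remains true in that case.
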